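\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{lem}{{\sc Lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rl}{R_{\rm lin}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Much Can Data Augmentation Add to Reweighting\\ in Imbalanced Least Squares Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imbalanced covariates can be corrected by weighted resampling (WR) alone, or by data augmentation followed by weighting (DA-WR). We determine how much the second approach can gain over the first. The learner is least squares on $D$ basis functions whose span contains the constants, the regression function is uniformly close to this span, and the noise is Gaussian. The risk is the worst-case squared error under the target distribution. Weights may depend on the covariates, the target and the levels of noise and misspecification, but not on the responses.

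For every design and every target, no method linear in the responses improves on the best weights by more than $O(\sqrt D)$, and no method at all by more than $O(\sqrt{D\log n}+\log n)$. On some designs, midpoints of pairs of observations already gain a factor of order $\sqrt D$. More generally, convex combinations of $k$ rows of the model matrix always come within $O(1+\sqrt{D/k})$ of the best linear method. In the worst case this is optimal up to $\sqrt{\log D}$, even among signed combinations. The upper bounds extend to quadratic penalties that leave the constants free, with an effective dimension in place of $D$.
\end{abstract}

\section{INTRODUCTION}

A regression model is often fitted on a sample whose covariates do not follow the distribution of the population in which it will be used. If the model is only approximately correct, the fit is driven by the well-observed regions and can be badly biased elsewhere. Two remedies leave the learning algorithm untouched. The first gives weights to the observations \citep{shimodaira}. The second creates synthetic observations, by perturbation \citep{menardi}, by interpolation \citep{chawla,torgo,mixup}, or from a fitted generative model.

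\citet{spc} combine the two. Their weighted resampling (WR) drives the covariates toward a target distribution. Since WR repeats rare observations and may overfit, they precede it with a data augmentation (DA) step. They give conditions under which the distribution function of the resampled covariates converges, and they compare generators numerically. Some generators help and others hurt, while plain WR is among the best methods in their simulation. Two questions remain. Can augmentation achieve something that no choice of weights achieves? If so, how much, and with what kind of generator?

Existing theory treats particular weights and particular generators. Importance weights and their truncations are analyzed by \citet{mpw} and \citet{gogolashvili}. In classification, \citet{xia} compare SMOTE with random oversampling, and \citet{mlz} study when synthetic data help under misspecification. The comparison closest to ours is that of \citet{lei}, who exhibit a covariate shift for which unweighted ridge regression loses a factor $D^{1/4}$ to the best linear estimator. Models that are correct up to a uniformly bounded error go back to \citet{sacks}. In such models, \citet{amortila} show that least squares amplifies the misspecification under covariate shift, and they avoid this by changing the learner. \citet{jn} prove that suitable linear estimators are minimax up to logarithms over a large family of parameter sets. These estimators are general matrices, with no constraint to be least squares fits on weighted or interpolated data. We know of no result that bounds the gap between the best weights and the best augmentation.

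We study this gap for least squares, possibly penalized, on $D$ basis functions with an unpenalized intercept. This includes linear models, regression splines and additive models. The regression function is within $\delta$ of the model in sup norm, the noise is Gaussian, and the criterion is the worst-case squared error under the target. We classify DA-WR procedures by their \emph{order} $k$, the number of observations combined in one synthetic row of the model matrix. WR has order $1$, and the interpolation used in SMOTE and mixup has order $2$. Coefficients and weights may be tuned using everything except the responses.

We obtain three results.
\begin{itemize}
\item[i)] For every design and target, an explicit interpolation procedure of order $k$ is within $O(1+\sqrt{D/k})$ of the best linear estimator, and within $O(\log n+\sqrt{D\log n/k})$ of the best estimator of any kind (Theorem~\ref{thm:upper}). With $k=1$, this limits the gain of every generator over the best weights. With $k=D$, it shows that interpolation alone is minimax up to a logarithm.
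\item[ii)] On an explicit design, midpoints beat all weights by a factor of order $\sqrt D$ (Theorem~\ref{thm:mid}). So $\sqrt D$ is the exact order of the largest gain of linear augmentation over reweighting.
\item[iii)] For an iid sample from an explicit continuous distribution, every procedure of order $k$ loses a factor of order $\sqrt{D/(k\log D)}$ to the best linear estimator, even if it may extrapolate (Theorem~\ref{thm:lower}).
\end{itemize}
Section~\ref{sec:alg} presents the algorithms and the upper bounds. Sections~\ref{sec:mid} and~\ref{sec:rare} contain the two lower bounds, and Section~\ref{sec:disc} discusses their consequences and limits. Three auxiliary proofs are in the Supplement.

\section{WR AND DA-WR ALGORITHMS OF ORDER $k$}\label{sec:alg}

\subsection{Notation}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $j$th largest singular value is $s_j(\cdot)$, and $\preceq$ is the semidefinite order. The letters $c,C,C_0,\dots$ in bounds denote positive absolute constants.

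We work conditionally on the covariates $X_1,\dots,X_n$, which are arbitrary. Let $F_0$ be the target distribution, $\varphi=(\varphi_1,\dots,\varphi_D)$ the basis, $\Phi$ the $n\times D$ matrix with rows $\varphi(X_i)$, and $\Lambda\succeq0$ a penalty matrix. The unpenalized case is $\Lambda=0$. We assume throughout:
\begin{description}
\item[(C)] The $\varphi_j$ are orthonormal in $L^2(F_0)$, the matrix $\Phi^\top\Phi+\Lambda$ is invertible, and there is $\theta^\circ$ with $\theta^\circ\cdot\varphi\equiv1$ and $\Lambda\theta^\circ=0$.
\end{description}
For given $\delta>0$ and $\sigma\ge0$, the responses satisfy
\begin{equation}\label{eq:model}
Y=\Phi\theta+b+\varepsilon,\qquad \theta^\top\Lambda\theta\le1,\qquad |b|_\infty\le\delta,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I).
\end{equation}
The risk of an estimator is
\[
R(\wh\theta)=\sup_{\theta,b}\ \E\int(\wh\theta\cdot\varphi-\theta\cdot\varphi)^2\,dF_0=\sup_{\theta,b}\ \E|\wh\theta-\theta|^2 .
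\]
Let $R_*$ be its infimum over all estimators, and $\Rl$ its infimum over linear estimators $AY$. Both are finite by (C). The two parameters $(\theta,b)=\pm\delta(\theta^\circ,-\one)$ give the same data, so $R_*\ge\delta^2$. When the $X_i$ are distinct, \eqref{eq:model} says that the regression function $m$ is within $\delta$ of $\theta\cdot\varphi$. If in addition $F_0$ has no atoms, measuring the error from $m$ itself changes every risk by a factor between $1$ and $4$.

A \emph{signed procedure of order $k$} chooses vectors $c_1,\dots,c_N\in\R^n$ with at most $k$ nonzero entries each, weights $q_1,\dots,q_N\ge0$, and a level $\lambda\ge0$. These choices may be random and may depend on $\Phi,F_0,\Lambda,\delta,\sigma$, but not on $Y$. The synthetic observations are $(\Phi^\top c_\nu,\,c_\nu\cdot Y)$. The learner minimizes
$\sum_\nu q_\nu(c_\nu\cdot Y-c_\nu^\top\Phi\theta)^2+\lambda\theta^\top\Lambda\theta$,
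which gives
\begin{equation}\label{eq:fit}
\wh\theta=BY,\qquad B=M^{-1}\Phi^\top\Omega,\qquad M=\Phi^\top\Omega\Phi+\lambda\Lambda,\qquad \Omega=\sum_\nu q_\nu c_\nu c_\nu^\top .
\end{equation}
The risk is taken to be infinite if $M$ is singular with positive probability. Such matrices $\Omega$ are said to have factor width at most $k$ \citep{boman}.

The procedure is \emph{interpolating} if each $c_\nu$ is a probability vector. For a linear model this is ordinary interpolation of the points $(X_i,Y_i)$. For other bases it acts on the rows $(\varphi(X_i),Y_i)$. Let $R_k$ and $R_k^\pm$ be the infima of the risk over interpolating and signed procedures of order $k$. Resampling counts are random weights, so $R_1$ is the risk of the best WR algorithm. By Jensen's inequality,
\[
R_*\le\Rl\le R_k^\pm\le R_k\le R_1 .
\]
By symmetry and Jensen's inequality, $\Rl$ is also a lower bound for any estimator $BY+\zeta$ with $(B,\zeta)$ independent of $Y$. This covers perturbation generators with a fixed noise level. Generators trained on the responses, such as Gaussian mixtures, copulas, forests or adversarial networks, have risk at least $R_*$, whatever learner follows them.

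We use two elementary facts. The first is the Gauss--Markov inequality: if $A\Phi+A_0\Lambda^{1/2}=I$, $V\succ0$ and $\lambda>0$, then
\begin{equation}\label{eq:gm}
(\Phi^\top V\Phi+\lambda\Lambda)^{-1}\preceq AV^{-1}A^\top+\lambda^{-1}A_0A_0^\top .
\end{equation}
Second, in \eqref{eq:fit}, any $0\preceq\Omega'\preceq\Omega$ satisfies $\Phi^\top\Omega'\Phi\preceq M$. Hence
\begin{equation}\label{eq:contr}
\|M^{-1}\Phi^\top\Omega'^{1/2}\|^2\le\|M^{-1}\|,\qquad\text{and}\qquad |Be|^2\le\|M^{-1}\|\,e^\top\Omega e\quad\text{for all }e\in\R^n .
\end{equation}

\subsection{WR algorithm}

Without a penalty, linear augmentation can gain a large factor only when $\delta\ll\sigma\ll\sqrt n\,\delta$. Both the noise and the misspecification must matter.

\begin{prop}\label{prop:window}
Assume {\rm(C)} and $\Lambda=0$. Then
\[
R_1\le\min\Big\{\frac\pi2\Big(1+\frac{\sigma^2}{\delta^2}\Big),\ 1+\frac{n\delta^2}{\sigma^2}\Big\}\,\Rl .
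\]
\end{prop}

\begin{proof}
The weights come from the little Grothendieck theorem, in its factorization form \citep{nesterov,pisier}.

\begin{lem}[Grothendieck]\label{lem:groth}
For every real matrix $A$ with $n$ columns, there is a diagonal matrix $W$ with $A^\top A\preceq W$ and $\tr W\le\frac\pi2\max_{|b|_\infty\le1}|Ab|^2$.
\end{lem}

Let $AY$ have finite risk $R$, so that $A\Phi=I$. For $\eta>0$, the lemma gives a diagonal $W\succ0$ with $A^\top A\preceq W$ and $\delta^2\tr W\le\frac\pi2R+\eta$. The first inequality is equivalent to $AW^{-1}A^\top\preceq I$. Take $\Omega=W$. Then $M\succeq I$ by \eqref{eq:gm}, and by \eqref{eq:contr} the risk is at most $\sup_b\E(b+\varepsilon)^\top W(b+\varepsilon)=(\delta^2+\sigma^2)\tr W$. This gives the first bound.

For the second, take $\Omega=I$. The variance $\sigma^2\tr M^{-1}$ is at most $\Rl$ by \eqref{eq:gm}. The squared bias is at most $n\delta^2\tr M^{-1}$ by \eqref{eq:contr}.
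\end{proof}

\subsection{DA-WR algorithm}

The general algorithm starts from a good linear estimator and its Grothendieck weights. For $\delta^2\le\rho\le\beta$, a \emph{$(\rho,\beta)$-certificate} is a triple $(A,A_0,W)$, with $W=\diag(w_i)\succ0$, such that
\begin{equation}\label{eq:cert}
A\Phi+A_0\Lambda^{1/2}=I,\quad \|A_0\|^2\le\rho,\quad \sigma^2\|A\|_F^2\le\rho,\quad A^\top A\preceq W,\quad \delta^2\tr W\le\beta .
\end{equation}
Finding one is a semidefinite feasibility problem. The next lemma is proved in Supplement~\ref{app:cert}. Its second part follows the Gaussian prior method of \citet{jn}.

\begin{lem}\label{lem:cert}
There is a $(2\Rl,4\Rl)$-certificate. For an absolute constant $C\ge1$, there is also a $(CR_*,CR_*\log(en))$-certificate.
\end{lem}

Given a certificate and an order $k$, define
\[
d_\rho=\tr(I+\rho\Lambda)^{-1},\qquad t=\min\Big\{1,\sqrt{\frac{\beta k}{\rho d_\rho}}\Big\},\qquad \tau=\frac{k\sigma^2}{t\rho},\qquad v_i=\frac1{w_i^{-1}+\tau}.
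\]
The $v_i$ are damped weights, of the same form as the relative density ratios of \citet{yamada}. Damping controls the variance, but it discards information in the directions where $AY$ is noisiest. The DA step restores this information.

Let $\Pi$ be the projection on $\min(k-1,D)$ leading eigenvectors of $AA^\top$. Let $a_i$ be the $i$th column of $\Pi A$, and put
\[
u_i=|a_i|,\qquad \mu_i=\frac12\Big(\frac{u_i}{|u|_1}+\frac{u_i^2}{|u|^2}\Big).
\]
Draw $\xi\sim\mathcal N(0,I_D)$ and, independently, iid indices $i_1,\dots,i_k$ with law $\mu$. With $(e_i)$ the canonical basis, set
\begin{equation}\label{eq:c}
c=\frac1k\sum_{l=1}^k\frac{(a_{i_l}\cdot\xi)_+}{\mu_{i_l}}\,e_{i_l}.
\end{equation}
If $u=0$, as happens for $k=1$, set $c=0$. This way of making a vector sparse is Maurey's empirical method \citep{maurey}.

\begin{algorithm}[ht]
\caption{DA-WR algorithm of order $k$}\label{alg}
\begin{algorithmic}
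\STATE {\bfseries Input:} data $(\Phi,Y)$; a $(\rho,\beta)$-certificate; order $k$; DA sample size $N$
\STATE {\bfseries DA step:} draw $N$ independent copies $c_\nu$ of \eqref{eq:c}
\STATE \quad for each $c_\nu\ne0$, create the interpolated observation $(\Phi^\top c_\nu,\ c_\nu\cdot Y)/|c_\nu|_1$
\STATE {\bfseries WR step:} give weight $t|c_\nu|_1^2/N$ to this observation, and weight $v_i$ to the $i$th original one
\STATE {\bfseries Output:} the weighted sample, to be fitted with $\lambda=\rho$
\end{algorithmic}
\end{algorithm}

As $N\to\infty$, the matrix $\Omega$ of Algorithm~\ref{alg} converges almost surely to
\begin{equation}\label{eq:omega}
\Omega=V+t\,\E[cc^\top],\qquad V=\diag(v_i).
\end{equation}
In finite dimension, the mean of an integrable random vector is a convex combination of finitely many of its values. So \eqref{eq:omega} is itself the matrix of a deterministic interpolating procedure of order $k$. This is the procedure that we analyze.

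\begin{thm}\label{thm:upper}
Assume {\rm(C)} and model \eqref{eq:model}, and let $d=\tr(I+R_*\Lambda)^{-1}\le D$. For every design, every target and every $k\ge1$,
\[
R_k\le C\Big(1+\sqrt{\frac dk}\Big)\Rl\qquad\text{and}\qquad R_k\le C\Big(\log(en)+\sqrt{\frac{d\log(en)}k}\Big)R_* .
\]
\end{thm}

\begin{proof}
We show that \eqref{eq:omega}, with $\lambda=\rho$, has risk at most
\begin{equation}\label{eq:goal}
800\max\{\beta,\ \sqrt{\beta\rho d_\rho/k}\}.
\end{equation}
Both certificates of Lemma~\ref{lem:cert} have $\rho\ge R_*$, hence $d_\rho\le d$, and the theorem follows.

\emph{Step 1: structure of $\Omega$.} Let $z_i=(a_i\cdot\xi)_+$ and $\Gamma=\E[zz^\top]$. Conditioning on $\xi$ and using $\E z_i^2=u_i^2/2$, we get $\Omega=\Delta+\Omega_1$ with
\[
\Delta=\diag\Big(v_i+\frac{t\,u_i^2}{2k\mu_i}\Big),\qquad \Omega_1=t\Big(1-\frac1k\Big)\Gamma ,
\]
where the fraction is zero if $u_i=0$. We have $u_i^2/(2\mu_i)\le\min\{|u|^2,\,u_i|u|_1\}$. Moreover $\sigma^2|u|^2\le\rho$ and, by Cauchy--Schwarz,
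\[
|u|_1^2\le\tr W\cdot\tr(\Pi AW^{-1}A^\top\Pi)\le k\tr W .
\]
Since $v_i\le w_i$ and $\sigma^2v_i\le t\rho/k$, it follows that
\begin{equation}\label{eq:sizes}
\sigma^2\|\Delta\|\le\frac{2t\rho}k,\qquad \delta^2\tr\Delta\le2\beta,\qquad \sigma^2\tr\Omega_1\le\frac{t\rho}2 .
\end{equation}
The odd part of $z$, as a function of $\xi$, is $A^\top\Pi\xi/2$. It is orthogonal to the even part, so $\Gamma\succeq A^\top\Pi A/4$.

\emph{Step 2: norm of $M^{-1}$.} By \eqref{eq:gm} and \eqref{eq:cert}, $M^{-1}\preceq2I+\tau AA^\top$. On the range of $I-\Pi$, the eigenvalues of $\tau AA^\top$ are at most $\tau\|A\|_F^2/k\le1/t$. Therefore, for all $x\in\R^D$,
\[
x^\top Mx\ge\frac t3\,|(I-\Pi)x|^2 .
\]
For $k\ge2$, the identity in \eqref{eq:cert} gives $|\Pi x|^2\le2|\Pi A\Phi x|^2+2\rho\,x^\top\Lambda x$. By Step 1,
\[
x^\top Mx\ge\frac t8\,|\Pi A\Phi x|^2+\rho\,x^\top\Lambda x\ge\frac t{16}\,|\Pi x|^2 .
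\]
For $k=1$ we have $\Pi=0$. In all cases $\|M^{-1}\|\le19/t$.

\emph{Step 3: trace of $M^{-1}$.} Let $S=(I+\rho\Lambda)^{-1}$. Then $SA\Phi+S(A_0+\rho\Lambda^{1/2})\Lambda^{1/2}=I$. Applying \eqref{eq:gm} to this identity,
\[
M^{-1}\preceq S\,(I+\tau AA^\top+2I+2\rho\Lambda)\,S\preceq3S+\tau SAA^\top S .
\]
As $\|S\|\le1$, we obtain $\tr M^{-1}\le3d_\rho+k/t$.

\emph{Step 4: variance.} Using $\Phi^\top\Delta^2\Phi\preceq\|\Delta\|M$, then \eqref{eq:contr} and \eqref{eq:sizes},
\[
\sigma^2\|B\|_F^2\le2\sigma^2\|\Delta\|\tr M^{-1}+2\sigma^2\|M^{-1}\|\tr\Omega_1\le\frac{12\,t\rho d_\rho}k+23\rho .
\]

\emph{Step 5: bias.} Let $\bar b=u\cdot b/|u|_1$, with $\bar b=0$ if $u=0$, and let $b'=b-\bar b\one$. Then $|\bar b|\le\delta$, $|b'|_\infty\le2\delta$ and $u\cdot b'=0$. By (C), $B\one=\theta^\circ$ and $|\theta^\circ|=1$. The bias is thus
\[
\E\wh\theta-\theta=-\rho M^{-1}\Lambda\theta+\bar b\,\theta^\circ+Bb' .
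\]
Since $\rho\Lambda\preceq M$, the first term has squared norm at most $\|M^{-1}\|\rho\le19\rho/t$.

For the last term, the variable $b'\cdot z$ has mean $u\cdot b'/\sqrt{2\pi}=0$. This is where the intercept is needed. The Gaussian Poincar\'e inequality and $A^\top A\preceq W$ give
\[
b'^\top\Gamma b'=\operatorname{Var}(b'\cdot z)\le\E\Big|\sum_{i:\,a_i\cdot\xi>0}b_i'a_i\Big|^2\le\sum_iw_ib_i'^2\le4\beta .
\]
Also $b'^\top\Delta b'\le8\beta$ by \eqref{eq:sizes}. So $|Bb'|^2\le228\beta/t$ by \eqref{eq:contr}. Because $\delta^2\le\rho\le\beta$, the squared bias is at most $3(19+1+228)\beta/t$.

The risk is therefore at most $767\beta/t+12\,t\rho d_\rho/k$. Our choice of $t$ gives \eqref{eq:goal}.
\end{proof}

The number $d$ is the number of effective degrees of freedom of the penalized fit on the target population. It can stay bounded as the basis grows. The term $\log(en)$ in the second bound cannot be removed, for any $k$ (Supplement~\ref{app:log}).

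\section{ILLUSTRATION: MIDPOINTS AGAINST WEIGHTS}\label{sec:mid}

In this section and the next, the model is linear in $p=D-1$ covariates, with an intercept and $\Lambda=0$. Fitted functions do not depend on the basis, so we use $\varphi(x)=(1,x)$ and write the loss explicitly.

\subsection{Dataset design}

Let $p\ge24$, $\kappa=p^{1/4}$, $\delta=1$ and $\sigma^2=p$. On each axis $j\le p$, the design has $p$ observations at $e_j$, another $p$ at $-e_j$, and one rare observation at $\kappa e_j$. Split the axes into two sets $J_1,J_2$, each of size at least $p/3$. Let $P$ be the orthogonal projection on the span of $\one_{J_1}$ and $\one_{J_2}$. The target is any centered distribution with covariance $(I+\kappa^2P)/p$. For an intercept $\alpha$ and slopes $\gamma\in\R^p$, the loss is
\[
(\wh\alpha-\alpha)^2+\frac1p\,|\wh\gamma-\gamma|^2+\frac{\kappa^2}p\,|P(\wh\gamma-\gamma)|^2 .
\]
The rare points give slopes with a small bias and a large variance. They should be used for the two average slopes and ignored for the contrasts. A weight cannot make this distinction.

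\subsection{Predictive performance analysis}

\begin{thm}\label{thm:mid}
For this design, $R_2\le18$ and $R_1\ge\sqrt{D-1}/24$.
\end{thm}

\begin{proof}
\emph{Effect of the DA-WR algorithm.} Let $Y^+,Y^-,Y^\kappa\in\R^p$ collect the mean responses at $e_j$, $-e_j$ and $\kappa e_j$. For $h=1,2$, form all midpoints of an observation at $e_j$ and an observation at $-e_{j'}$ with $j,j'\in J_h$. Give them equal weights that sum to $|J_h|$. Give each rare point the weight $\eta>0$. Up to an additive constant, the least squares criterion is
\[
\tfrac14\big\{|(I-P)(Y^+-\gamma)|^2+|(I-P)(Y^-+\gamma)|^2+|P(Y^++Y^-)-2\alpha\one|^2\big\}+\eta\,|Y^\kappa-\alpha\one-\kappa\gamma|^2 .
\]
Only the last term involves $P\gamma$. As $\eta\to0$, the matrix of the estimator converges, and so does its risk. In the limit, $\wh\alpha$ is the mean of the responses at the points $\pm e_j$, and
\[
\wh\gamma=(I-P)\,\frac{Y^+-Y^-}2+P\,\frac{Y^\kappa-\wh\alpha\one}\kappa .
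\]
The bias and the variance of $\wh\alpha$ are at most $1$. The same holds for each coordinate of $(Y^+-Y^-)/2$, so $\E|(I-P)(\wh\gamma-\gamma)|^2\le2p$. Since $P$ has rank $2$,
\[
\kappa^2\,\E|P(\wh\gamma-\gamma)|^2\le4p+2\sigma^2+p\operatorname{Var}\wh\alpha\le7p .
\]
The risk is at most $2+2+7(1+\kappa^{-2})\le18$.

\emph{Effect of the WR algorithm.} Fix weights $q_i$ for which $M$ is invertible. The normal equation for $\gamma_j$ shows that the map $Y\mapsto\wh\gamma$ differs by a matrix of rank at most one, due to $\wh\alpha$, from the map $T$ defined by
\[
(TY)_j=\frac{\sum_iq_iX_{ij}Y_i}{\sum_iq_iX_{ij}^2}.
\]
Let $t_j\in[0,1]$ be the share of the rare point in the denominator, and $\bar t_h$ the mean of the $t_j$ over $J_h$. Define $b^{(h)}_i=X_{ij}$ if $X_i=\pm e_j$ with $j\in J_h$, and $b_i^{(h)}=0$ otherwise. We bound the expected loss at $\theta=0$, averaged over $b\in\{b^{(1)},b^{(2)}\}$. By the Eckart--Young theorem, a rank-one perturbation of a matrix $Q$ has squared Frobenius norm at least $\|Q\|_F^2-\|Q\|^2$.

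Suppose $\bar t_h\ge1/2$ for some $h$. Then $\sum_jt_j^2\ge p/12$. The columns of $T$ indexed by the rare points form $\diag(t_j/\kappa)$. Hence the variance contributes at least
\[
\frac{\sigma^2}p\cdot\frac{p/12-1}{\kappa^2}\ge\frac{\sqrt p}{24}.
\]
Otherwise, the vectors $PTb^{(h)}=(1-\bar t_h)\one_{J_h}$, $h=1,2$, are orthogonal, and each has squared norm at least $p/12$. After the rank-one perturbation, their squared norms still sum to at least $p/12$. Hence the average squared bias contributes at least $\kappa^2/24=\sqrt p/24$.

The two vectors $b^{(h)}$ do not depend on the weights, so the bound also holds for random weights.
\end{proof}

\section{APPLICATION TO A POPULATION WITH A RARE GROUP}\label{sec:rare}

Midpoints were enough above because only two directions needed the rare points. We now show that order $k$ is not enough once there are about $k\log D$ such directions.

\subsection{Dataset design}

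Let $K\ge1$ be a large absolute constant, fixed below. Put
\[
n=D^8,\qquad \ell=k\log n,\qquad j=\lceil K\ell\rceil,\qquad r=4j,\qquad \kappa=(D/r)^{1/4},\qquad \delta=1,\qquad \sigma^2=n/D .
\]
We assume $r\le D/2$, which holds if $k\le cD/\log D$. Let $G_1,\dots,G_n$ be iid and uniform on $[-\sqrt3,\sqrt3]^p$. Independently, each index belongs to the rare group $I_1$ with probability $r/D$, and to the bulk $I_0$ otherwise. Set $X_i=\kappa_iG_i$, where $\kappa_i=\kappa$ on $I_1$ and $\kappa_i=1$ on $I_0$.

The target is the law of $G_1$ with its first $r$ coordinates multiplied by $\kappa$. Both distributions have densities. The support of the sample distribution contains that of the target, as assumed by \citet{spc}. For an error $\eta=\wh\theta-\theta=(\eta_0,\dots,\eta_p)$, the loss is
\[
\eta_0^2+\kappa^2\sum_{l=1}^r\eta_l^2+\sum_{l>r}\eta_l^2\ \ge\ |\eta|^2 .
\]

\begin{thm}\label{thm:lower}
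For this design, with probability tending to one as $D\to\infty$, uniformly over the $k$ for which $r\le D/2$,
\[
\Rl\le16\qquad\text{and}\qquad R_k^\pm\ge\frac{\kappa^2}{128}\ge c\,\sqrt{\frac D{k\log D}} .
\]
\end{thm}

\subsection{Data generation analysis}

Let $\Psi$ be the matrix with rows $\varphi(X_i)/\kappa_i=(1/\kappa_i,G_i)$, and $\Psi_T$ its restriction to a set $T$ of rows. The following lemma is proved in Supplement~\ref{app:design}.

\begin{lem}\label{lem:design}
There is an absolute constant $C_0$, independent of $K$, such that the following hold with probability tending to one, uniformly in $k$.
\begin{itemize}
\item[(a)] The sizes $n_h=|I_h|$ satisfy $n_0\ge n/4$ and $nr/(2D)\le n_1\le2nr/D$. For $h=0,1$, the eigenvalues of $\sum_{i\in I_h}(1,G_i)(1,G_i)^\top$ lie in $[n_h/2,2n_h]$.
\item[(b)] For all $T$ with $|T|\le k$, $\|\Psi_T\Psi_T^\top-DI\|\le C_0\sqrt{D\ell}$.
\item[(c)] For every $D\times D$ matrix $Z$ with rank at most $j$ and $\|Z\|\le1$, there is a set $J(Z)$ of at most $D^3$ indices such that
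\[
\|\Psi_TZ\Psi_T^\top-(\tr Z)I\|\le C_0\sqrt{j\ell}\qquad\text{whenever }|T|\le k\text{ and }T\cap J(Z)=\emptyset .
\]
\end{itemize}
\end{lem}

From now on we work on this event. For a set $J$ of indices, let $P_J$ be the corresponding coordinate projection in $\R^n$. With $B$ as in \eqref{eq:fit}, put $H_J=BP_J\Phi$. This matrix is the share of the observations $J$ in the fit, and $H_{I_0}+H_{I_1}=I$. The main step is that a procedure of order $k$ with moderate variance gives the rare group nearly the same share in all but $2j$ directions. Nothing is assumed on the sizes of the weights or on the conditioning of $M$.

\begin{prop}\label{prop:iso}
Let $K$ be large enough, and suppose that the conclusions of Lemma~\ref{lem:design} hold. Consider a deterministic signed procedure of order $k$ with $M$ invertible and $\sigma^2\|B\|_F^2\le\kappa^2$. Then there is $\omega\in[0,1]$ such that
\[
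s_{2j}(H_{I_1}-\omega I)\le1/4 .
\]
\end{prop}

\begin{proof}
Multiply the $i$th entry of $c_\nu$ by $\kappa_i\sqrt{q_\nu}$, and keep the name $c_\nu$. Rescaling $\Omega$ does not change $B$, so we may assume $\sum_\nu|c_\nu|^2=1$. Then
\[
M=\sum_\nu\Psi^\top c_\nu c_\nu^\top\Psi,\qquad MH_J=\sum_\nu\Psi^\top c_\nu c_\nu^\top P_J\Psi .
\]
Let $\omega_J=\sum_\nu|P_Jc_\nu|^2$. Take $K\ge C_0^2$, so that $C_0\sqrt{D\ell}\le D$. By (b), $|\Psi^\top x|^2\le2D|x|^2$ for every $x$ with at most $k$ nonzero entries. In particular $\tr M\le2D$.

\emph{Step 1: small sets carry little weight.} Let $|J|\le3D^3$. We have $|\varphi(X_i)|^2\le3\kappa^2D$ and $\kappa^4\le D$, so
\[
\|H_J\|^2\le\|B\|_F^2\,\|P_J\Phi\|_F^2\le\frac{\kappa^2D}n\cdot9\kappa^2D^4\le\frac9{D^2}.
\]
Thus $\tr(MH_J)\le\|H_J\|\tr M\le6$. On the other hand, (b) and Cauchy--Schwarz give
\[
\tr(MH_J)=\sum_\nu(P_Jc_\nu)^\top\Psi\Psi^\top c_\nu\ge D\omega_J-C_0\sqrt{D\ell\,\omega_J}.
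\]
Solving this quadratic inequality in $\sqrt{D\omega_J}$, we find
\begin{equation}\label{eq:small}
D\omega_J\le C_1\ell .
\end{equation}

\emph{Step 2: traces on $j$ directions.} Let $U,V$ be $D\times j$ matrices with orthonormal columns, and $S$ any set of indices. We claim that
\begin{equation}\label{eq:trace}
\big|\tr(U^\top MH_SV)-\omega_S\tr(UV^\top)\big|\le C_2\sqrt{j\ell}.
\end{equation}
Let $J=J(UV^\top)\cup J(UU^\top)\cup J(VV^\top)$. Write $c_\nu=c_\nu'+c_\nu''$ with $c_\nu''=P_Jc_\nu$, and expand
\[
\tr(U^\top MH_SV)=\sum_\nu(U^\top\Psi^\top c_\nu)\cdot(V^\top\Psi^\top P_Sc_\nu)
\]
into four sums. By (c), the sum that contains only the $c_\nu'$ is within $C_0\sqrt{j\ell}$ of $\omega_{S\setminus J}\tr(UV^\top)$. By \eqref{eq:small}, replacing $\omega_{S\setminus J}$ with $\omega_S$ costs at most $j\omega_J\le C_1\ell$.

For the other three sums, (c) shows that $\sum_\nu|U^\top\Psi^\top c_\nu'|^2$ and $\sum_\nu|V^\top\Psi^\top P_Sc_\nu'|^2$ are at most $(1+C_0)j$. By \eqref{eq:small}, $\sum_\nu|\Psi^\top c_\nu''|^2$ and $\sum_\nu|\Psi^\top P_Sc_\nu''|^2$ are at most $2C_1\ell$. Cauchy--Schwarz and $\ell\le j$ now give \eqref{eq:trace}. The constants $C_1$ and $C_2$ depend only on $C_0$.

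\emph{Step 3: singular values.} Fix $K=\max\{1,C_0^2,256C_2^2\}$. Apply \eqref{eq:trace} with $S=\{1,\dots,n\}$, for which $H_S=I$ and $\omega_S=1$, and with $U=V$ formed by eigenvectors for the $j$ smallest eigenvalues of $M$. These eigenvalues sum to at least $j/2$. Hence $s_j(M^{-1})\le2$.

Let $\omega=\omega_{I_1}$ and $Q=M(H_{I_1}-\omega I)$. Let $U,V$ be formed by the $j$ leading left and right singular vectors of $Q$. Applying \eqref{eq:trace} to $I_1$ and to $\{1,\dots,n\}$ gives $j\,s_j(Q)\le\tr(U^\top QV)\le2C_2\sqrt{j\ell}$. Finally,
\[
s_{2j}(M^{-1}Q)\le s_j(M^{-1})\,s_j(Q)\le4C_2\sqrt{\ell/j}\le1/4 . \qedhere
\]
\end{proof}

\subsection{Predictive performance analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A good linear estimator.} Estimate the first $r$ slopes by ordinary least squares on $I_1$, and the other coefficients by ordinary least squares on $I_0$. By (a), the coefficients of the regression on $(1,G_i)$, $i\in I_h$, have total squared bias at most $2$, and each has variance at most $2\sigma^2/n_h$. On $I_1$ the slopes of this regression are $\kappa\theta_l$, which matches the factor $\kappa^2$ in the loss. Hence
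\[
\Rl\le4+2\sigma^2\Big(\frac D{n_0}+\frac r{n_1}\Big)\le16 .
\]

\emph{Procedures of order $k$.} Let $E$ be the $D\times r$ matrix whose columns select the first $r$ slopes. Take $\theta=0$, and let $b$ be a uniformly chosen column of $P_{I_0}\Phi E/\sqrt3$. Then $|b|_\infty\le1$. This prior does not depend on the procedure, so it is enough to consider deterministic procedures. Their average loss is at least
\[
\frac{\kappa^2}{3r}\,\|E^\top H_{I_0}E\|_F^2+\sigma^2\|B\|_F^2 .
\]
If the second term exceeds $\kappa^2$, we are done. Otherwise, by Proposition~\ref{prop:iso}, $H_{I_1}$ is the sum of $\omega I$, a matrix of norm at most $1/4$, and a matrix of rank at most $2j=r/2$.

If $\omega\le1/2$, then $E^\top H_{I_0}E=I_r-E^\top H_{I_1}E$ has at least $r/2$ singular values of size at least $1/4$. The first term is then at least $\kappa^2/96$.

If $\omega>1/2$, then $H_{I_1}$ has at least $D/2$ singular values of size at least $1/4$. By (a), $\|P_{I_1}\Phi\|^2\le4\kappa^2nr/D$. Therefore
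\[
\sigma^2\|B\|_F^2\ge\frac nD\cdot\frac{\|H_{I_1}\|_F^2}{\|P_{I_1}\Phi\|^2}\ge\frac nD\cdot\frac D{32}\cdot\frac D{4\kappa^2nr}=\frac{\kappa^2}{128}.
\]
Since $r\le Ck\log D$, the theorem is proved.
\end{proof}

\section{DISCUSSION AND PERSPECTIVES}\label{sec:disc}

Take suprema over all problems \eqref{eq:model} of dimension $D\ge2$ that satisfy (C). The three theorems, together with the trivial bound $R_k^\pm\ge\Rl$, give
\[
c\sqrt D\le\sup\frac{R_1}{\Rl}\le C\sqrt D,\qquad
c\Big(1+\sqrt{\frac D{k\log D}}\Big)\le\sup\frac{R_k^\pm}{\Rl}\le\sup\frac{R_k}{\Rl}\le C\Big(1+\sqrt{\frac Dk}\Big).
\]
So augmentation can outperform every choice of weights, as \citet{spc} hoped. Enlarging the support is not needed for this, since Algorithm~\ref{alg} never leaves the convex hull of the observed rows. The gain comes from letting an observation count heavily for some coefficients and little for others. To match the best linear estimator within a constant on every problem, order $D$ is sufficient and an order of at least $cD/\log D$ is necessary.

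The bounds also say when weights are enough. This is the case when the effective dimension $d$ is small. It is also the case for unpenalized piecewise polynomials on a fixed partition, however fine. Indeed, averaging a linear estimator over sign changes of the cells makes it block diagonal without increasing its risk, and the risk is then a sum over cells. Theorem~\ref{thm:upper} applied in each cell gives $R_1\le C\sqrt{D_0}\,\Rl$, where $D_0$ bounds the number of coefficients per cell. These statements concern the best weights, which need not be density ratios.

Several questions remain open. For $k\ge2$, a factor $\sqrt{\log D}$ separates our bounds, and the sample size $D^8$ in Theorem~\ref{thm:lower} is not optimized. Algorithm~\ref{alg} uses $\delta$, $\sigma$ and $\Lambda$, and we do not treat adaptation to them. The lower bounds do not cover weights or neighbors chosen from the responses. Finally, the comparison concerns worst-case risks and least squares learners. Its analogue for the Poisson models used in insurance, or for forests, requires other arguments.

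\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{\textsc{Proof of Lemma \ref{lem:cert}}}\label{app:cert}

Suppose that a matrix $A$ satisfies
\begin{equation}\label{eq:three}
\sup_{\theta^\top\Lambda\theta\le1}|(I-A\Phi)\theta|^2\le\rho,\qquad \sigma^2\|A\|_F^2\le\rho,\qquad \max_{|b|_\infty\le\delta}|Ab|^2\le\beta/2 .
\end{equation}
Then $I-A\Phi$ vanishes on the kernel of $\Lambda$, so it equals $A_0\Lambda^{1/2}$ for some $A_0$ with $\|A_0\|^2\le\rho$. Lemma~\ref{lem:groth} provides $W$, which can be taken positive definite because $\pi/2<2$. Thus \eqref{eq:cert} holds. A linear estimator with risk at most $2\Rl$ satisfies \eqref{eq:three} with $\rho=2\Rl$ and $\beta=4\Rl$. This proves the first claim.

For the second, let $L=2\log(96n)$. For $T>0$, let $\mathcal K_T$ be the compact convex set of pairs of positive semidefinite matrices $(\Theta,\Sigma)$ with
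\[
\tr(\Lambda\Theta)\le1/48,\qquad \tr\Theta\le T,\qquad \max_i\Sigma_{ii}\le\delta^2/L .
\]
Draw $\theta\sim\mathcal N(0,\Theta)$ and $b\sim\mathcal N(0,\Sigma)$ independently. By Markov's inequality and a union bound, the constraints in \eqref{eq:model} fail with probability at most $1/48+2ne^{-L/2}=1/24$. The Bayes risk of $AY$ is
\[
g(A;\Theta,\Sigma)=\tr\big((I-A\Phi)\Theta(I-A\Phi)^\top\big)+\tr(A\Sigma A^\top)+\sigma^2\|A\|_F^2 .
\]
Its minimum over $A$ is $g_*=\E|\zeta|^2$, where $\zeta=\theta-\E(\theta\mid Y)$ is a centered Gaussian vector independent of $Y$. We have $\E|\zeta|^4\le3g_*^2$. For any estimator, Anderson's inequality and the Paley--Zygmund inequality give
\[
\Prob\big(|\wh\theta-\theta|^2\ge g_*/2\big)\ge\Prob\big(|\zeta|^2\ge g_*/2\big)\ge1/12 .
\]
Hence $R_*\ge(g_*/2)(1/12-1/24)=g_*/48$.

The function $g$ is convex in $A$ and affine in $(\Theta,\Sigma)$. By the minimax theorem, $\inf_A\max_{\mathcal K_T}g\le48R_*$. Moreover $\max_{\mathcal K_T}g\ge\delta^2\|A\|_F^2/L$. So the sets $\{A:\max_{\mathcal K_T}g\le48R_*\}$ are nonempty and compact, and they decrease with $T$. Let $A$ belong to all of them. Choosing $\Theta=\theta\theta^\top/48$ and $\Sigma=bb^\top/L$ shows that the three quantities in \eqref{eq:three} are at most $48^2R_*$, $48R_*$ and $48LR_*$. Since $R_*\ge\delta^2$, the second claim follows. \qed

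\section{\textsc{Proof of Lemma \ref{lem:design}}}\label{app:design}

The bounds on $n_0$ and $n_1$ follow from Chebyshev's inequality, since $\E n_1\ge D^7$ and $\E n_0\ge n/2$. We condition on the groups from now on. The matrix $n_h^{-1}\sum_{i\in I_h}(1,G_i)(1,G_i)^\top-I$ has expected squared Frobenius norm at most $9D^2/n_h$. This proves (a).

For (b) and (c), we use the Hanson--Wright inequality \citep{rv}. If a vector $g$ has independent centered entries bounded by $\sqrt3$, then for every matrix $Q$ and every $z>0$,
\[
\Prob\big(|g^\top Qg-\E g^\top Qg|>C(\|Q\|_F\sqrt z+\|Q\|z)\big)\le2e^{-z}.
\]
We claim that, if $\ell\le j'$, $\operatorname{rank}Z\le j'$, $\|Z\|\le1$ and $|T|\le k$, then for large $D$
\begin{equation}\label{eq:hw}
\Prob\big(\|\Psi_TZ\Psi_T^\top-(\tr Z)I\|>C\sqrt{j'\ell}\big)\le n^{-2k}.
\end{equation}
Fix unit vectors $x,y\in\R^T$. Let $G_T$ have rows $G_i$, $i\in T$, and let $Z'$ be $Z$ without its first row and column. The first coordinates of $\Psi_T^\top x$ and $\Psi_T^\top y$ are deterministic and bounded by $\sqrt k$. So $x^\top\Psi_TZ\Psi_T^\top y$ is the sum of:
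\begin{itemize}
\item a constant bounded by $k$;
\item two linear forms in the entries of $G_T$, whose coefficient vectors have norm at most $\sqrt k$;
\item the quadratic form $x^\top G_TZ'G_T^\top y$, with mean $(x\cdot y)\tr Z'$. Its matrix $xy^\top\otimes Z'$ has Frobenius norm at most $\sqrt{j'}$ and operator norm at most $1$.
\end{itemize}
Also $|\tr Z-\tr Z'|\le1$ and $k\le\ell\le j'$. Apply the inequalities of Hoeffding and of Hanson--Wright with $z=3\ell$. They show that $x^\top\Psi_TZ\Psi_T^\top y$ is within $C\sqrt{j'\ell}$ of $(x\cdot y)\tr Z$, except with probability $6n^{-3k}$. The operator norm is at most twice the maximum over $x,y$ in a $1/4$-net of the sphere, and there is such a net with at most $9^k$ points. A union bound gives \eqref{eq:hw} as soon as $n\ge486$.

There are at most $n^k$ nonempty sets $T$ with $|T|\le k$. Taking $Z=I$ and $j'=D$ proves (b). This is the classical restricted isometry property, which \citet{blekherman} used to study sparse approximations of the semidefinite cone.

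For (c), let $\mathcal Z$ be a $D^{-2}$-net, in operator norm, of the set of matrices with rank at most $j$ and norm at most $1$. By a volume argument we can take $\mathcal Z$ inside this set, with at most $(3D^2)^{D^2}$ elements. For $Z\in\mathcal Z$, call $T$ \emph{bad} if the event in \eqref{eq:hw} occurs with $j'=j$. These events are independent for disjoint sets. So the probability that some $Z\in\mathcal Z$ has $D^2$ pairwise disjoint bad sets is at most
\[
(3D^2)^{D^2}\,(n^k\cdot n^{-2k})^{D^2}\le(3D^{-6})^{D^2}\to0 .
\]
Outside this event, let $J(Z)$ be the union of a maximal family of disjoint bad sets. It has at most $kD^2\le D^3$ elements, and it meets every bad set.

For a general $Z$, use the set attached to a nearest point of $\mathcal Z$. Since $\|\Psi_T\|^2\le3D^2$, passing to that point changes $\|\Psi_TZ\Psi_T^\top-(\tr Z)I\|$ by at most $4$. This is absorbed in $C_0$. \qed

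\section{\textsc{The logarithm in Theorem \ref{thm:upper}}}\label{app:log}

We show that $\Rl\ge c\log(en)R_*$ on some designs with $n$ arbitrarily large. Since $R_k\ge\Rl$, the same then holds for every $k$. The example adapts the one that \citet{nrt} use for semidefinite relaxations.

Take the linear model with an intercept, $\Lambda=0$, $F_0=\mathcal N(0,I_p)$, $\delta=1$ and $\sigma=0$. Let the design be a symmetric $1/2$-net of the unit sphere, with $n\le2\cdot5^p$ points.

If two parameters are both compatible with $Y$, their difference $(\eta_0,\eta)$ satisfies $|\eta_0+\eta\cdot X_i|\le2$ for all $i$. By symmetry and the net property, $|\eta_0|+|\eta|/2\le2$. Returning the compatible parameter of smallest norm therefore gives $R_*\le16$.

A linear estimator with finite risk satisfies $A\Phi=I$. Let $a_i\in\R^p$ be the slope part of the $i$th column of $A$. Then $\sum_ia_i\cdot X_i=p$, so $\sum_i|a_i|\ge p$. For $x$ uniform on the unit sphere,
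\[
\max_{|b|_\infty\le1}|Ab|\ge\E\sum_i|a_i\cdot x|\ge\frac c{\sqrt p}\sum_i|a_i|\ge c\sqrt p .
\]
Hence $\Rl\ge c^2p$, while $\log(en)\le Cp$. \qed

\end{document}
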